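# Integer Memory Thresholds for Extremal Large Deviations in Controlled I.I.D. Processes, with Applications to Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller draws $n$ samples from finitely many i.i.d. sources with finite moment generating functions. It wants the sample mean to avoid a given, possibly non-convex, set in $\mathbb R^d$, and it has a clock and $n^\alpha$ memory states. We prove that, up to an arbitrarily small enlargement of the set, the best exponential decay rate is the same for all $\alpha$ strictly between consecutive integers $k$ and $k+1$. Every positive integer is a jump for some model, and $\alpha>d$ gives the unrestricted optimum. For finitely supported sources we determine the rate on each step. It is given by deterministic games in which a logarithmic moment generating function is replaced by its least majorant with at most $k$ directions of convexity. The same majorant gives the exact error exponent of controlled testing among any number of hypotheses, for every non-integer $\alpha$, when the outcomes are finite in number, have positive probabilities, and the decision is read from memory.

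## 1 Introduction

Shimkin [12] extended Cramér's theorem to a controller who chooses, at each step, which of several i.i.d. sources to sample. He showed that for a convex set $\Gamma$ the fastest decay of $P\{\overline X_n\in\Gamma\}$ is obtained by sampling one source throughout, so that nothing need be remembered. For non-convex sets, policies that use the past can do much better. He left the optimal rate open in that case, together with the optimal error exponent for three or more hypotheses.

This paper determines how the rate depends on the amount of the past that is kept. Let the controller have $n^\alpha$ memory states, that is, $\alpha\log_2n$ bits. Knowledge of the time is free. Rates for a set are understood as limits over its shrinking neighbourhoods.

The main result is that the optimal rate is a *step function* of $\alpha$, which can jump only at integers (Theorem 6.1). More precisely, $n^{k+o(1)}$ states do as well as any $o(n^{k+1})$ states. Each integer does occur as a jump, and in dimension $d$ the last possible jump is at $d$ (Proposition 6.2).

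This is not because natural policies have integer exponents. The vertices of an infinite Sierpiński gasket graph without corners have three types of neighbourhood. With three sources a controller can therefore keep the sum on that graph, using order $n^{\log_23}$ states. The theorem says that the fractional part of such an exponent never improves the rate.

For finitely supported sources we also find the height of each step. It is governed by an envelope of the smallest logarithmic moment generating function: the least majorant whose Hessian has, in a weak sense, at most $k$ positive eigenvalues. Applied to hypothesis testing with finite alphabets, this gives the exact error exponent for every non-integer $\alpha$ (Theorem 7.1).

Earlier work concerns the two ends of the range. With unrestricted memory, Nitinawarat, Atia and Veeravalli [11] bounded the multiple-hypothesis exponent. Komiyama, Tsuchiya and Honda [9] characterized it as a limit, which Vijayan [15] identified with the value of a differential game. This is the top step of Theorem 7.1. With bounded memory, Lehrer and Solan [10] showed that approachability reduces to the convex case. Time-varying finite-memory tests go back to Cover [5], and Tay, Tsitsiklis and Win [13] showed that their errors decay subexponentially; see also the survey [2].

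The closest result on polynomial memory is Wang's lower bound [16] for worst-case approximate counting, which builds on Ajtai et al. [1]. It involves neither control nor probabilities. We know of no earlier determination of a large deviations rate between the two ends. Envelopes defined by Hessian eigenvalues have been studied by Harvey and Lawson [7] and by Blanc and Rossi [4].

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and inequalities between vectors are coordinatewise. The orthogonal projection of $z$ on a subspace $E$ is $z_E$, and $\Gamma^\delta$ is the open $\delta$-neighbourhood of $\Gamma$.

## 2 The Controlled Model

Let $\{P_u,\ u\in\mathcal U\}$ be finitely many distributions on $\mathbb R^d$. At time $t=1,\dots,n$ the controller picks $u_t$ and receives a fresh sample $X_t$ from $P_{u_t}$. The sample mean is $\overline X_n$.

**Assumption A.** Every $P_u$ has an everywhere finite moment generating function.

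A *$W$-state policy* has states $s_t\in\{1,\dots,W\}$, with $s_0=1$, and acts by
$$u_t=\pi_t(s_{t-1}),\qquad s_t=\phi_t(s_{t-1},X_t).$$
The measurable maps $\pi_t,\phi_t$ may depend arbitrarily on $t$ and $n$. Let $\beta_n(\Gamma,W)$ be the infimum of $P\{\overline X_n\in\Gamma\}$ over these policies, and $\beta_n(\Gamma,\infty)$ the infimum over all causal policies. Independent random inputs to the maps cannot lower the infimum, since one may condition on them.

For an integer $k\ge0$, let $\mathcal W_k$ be the class of sequences $(W_n)$ such that
$$\frac{W_n}{n^{k+1}}\to0,\qquad \frac{W_n}{n^k(\log n)^c}\to\infty\quad\text{for every }c.$$
It contains $\lceil n^\alpha\rceil$ for $k<\alpha<k+1$, and also sequences of the form $n^{k+o(1)}$.

## 3 Preliminaries

Both applications reduce to one problem about weighted graphs. For each $u$ let $\mathcal Y_u$ be a finite alphabet, and let $w_j(u,y)>0$, $j=1,\dots,J$, be given weights.

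A *machine* of length $n$ is a directed graph with layers $0,\dots,n$ and a single root in layer $0$, from which all nodes are reachable. Each non-terminal node carries an action $u$, and has one edge into the next layer for each $y\in\mathcal Y_u$. The *width* is the largest number of nodes in a layer. The *size* is the total number of nodes.

The $j$-weight of a path is the product of $w_j(u,y)$ along it. If $v'$ is reachable from $v$ in $t$ steps, let $z_j(v,v')$ be the logarithm of the total $j$-weight of the paths from $v$ to $v'$. Put $z(v)=z(\text{root},v)\in\mathbb R^J$. With $B=1+\max|\log w_j(u,y)|+\max\log|\mathcal Y_u|$,
$$\|z(v,v')\|_\infty\le Bt,\qquad z(v')\ge z(v)+z(v,v').\tag{3.1}$$

Let $\Delta$ be the probability simplex in $\mathbb R^J$. For $p\in\Delta$ and a machine $M$, define
$$V(M,p)=\max_{v\text{ terminal}}\langle p,z(v)\rangle,\qquad H(p)=\min_u\log\sum_{y\in\mathcal Y_u}\prod_jw_j(u,y)^{p_j}.$$
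Fix $k\ge0$. With minima taken over machines of length $n$, set
$$G^+(p)=\inf_{c>0}\limsup_n\frac1n\min\{V(M,p):\ \text{width}\le n^k(\log n)^c\},$$
$$G^-(p)=\sup_{\theta>0}\liminf_n\frac1n\min\{V(M,p):\ \text{size}\le\theta n^{k+2}\}.$$

**Lemma 3.1**

(i) *For every $p$ and $n$ there is a machine of width at most $(n+1)^{\max|\mathcal Y_u|}$ with $V(M,p)\le nH(p)$.*

(ii) *$H\le G^-\le G^+$.*

(iii) *The functions $V(M,\cdot)/n$, $G^-$ and $G^+$ are $B$-Lipschitz in the $\ell^1$ norm.*

(iv) *On a face of $\Delta$, the functions $H,G^-,G^+$ depend only on the weights indexed by that face. Replacing each $w_j$ by $e^{-b_j}w_j$ subtracts $\langle p,b\rangle$ from all three.*

**Proof:** For (i), always use an action attaining $H(p)$, and store the letter counts. All paths to a given node then have the same weights. Hence $\sum_ve^{\langle p,z(v)\rangle}=e^{nH(p)}$, the sum being over terminal nodes.

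For an arbitrary machine, Hölder's inequality bounds this sum below by $\sum_{\text{paths}}\prod_j(j\text{-weight})^{p_j}$. By backward induction the latter is at least $e^{nH(p)}$. Thus $V(M,p)\ge nH(p)-\log(\text{width})$, which gives $H\le G^-$. The remaining claims follow from the definitions and (3.1). $\square$

A *disc* $D$ is a closed Euclidean ball of an affine subspace, contained in the relative interior of a face of $\Delta$. Its relative boundary is $\partial D$. A point is a disc of dimension $0$, with empty boundary.

**Definition 3.1** A continuous function $g$ on $\Delta$ has *index at most $k$* if, for every disc $D$ of dimension $k+1$ with centre $p$ and every affine function $a$,
$$g\ge a\text{ on }\partial D\quad\Longrightarrow\quad g(p)\ge a(p).$$
Let $H_k$ be the pointwise infimum of all $g\ge H$ of index at most $k$.

For smooth $g$, the condition says that the Hessian along each face has at most $k$ positive eigenvalues. The function $H_0$ is the concave envelope of $H$, and $H_k=H$ for $k\ge J-1$. The next two sections prove that $G^-=G^+=H_k$.

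## 4 Limited Memory – Upper Bound

**Theorem 4.1** $G^+\le H_k$.

The proof rests on a construction which turns good machines for the boundary of a disc into a good machine for its centre. The width grows by only a logarithmic factor. As in a Whitney decomposition, information is stored with a precision proportional to the distance from a fixed subspace.

**Proposition 4.1** *Let $D$ be a disc with centre $p$ in a face $F$, with $\dim D=\max(\dim F-k,0)$. Let $a$ be affine, with $H\le a$ on $D$ and $G^+\le a$ on $\partial D$. Then $G^+(p)\le a(p)$.*

**Proof:** By Lemma 3.1(iv) we may assume $F=\Delta$ and $a=0$. Write $D=\{p+\xi:\xi\in E,\ |\xi|\le\epsilon\}$, where $E$ has codimension at most $k$ in $\mathbf 1^\perp$. If $E=\{0\}$, take $\epsilon=1$. Fix $\eta\in(0,1)$.

*Step 1: blocks.* There are $\gamma\in(0,1)$, $c$ and $\rho_0\ge3$ with the following property. For all $q\in D$ and $\rho\ge\rho_0$ there is a machine $M(q,\rho)$ of length $\rho$ with
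$$V(M(q,\rho),q)\le\eta\rho,\qquad\text{width}\le e^{\eta\rho},\tag{4.1}$$
and its width is at most $\rho^k(\log\rho)^c$ if $|q-p|\ge(1-\gamma)\epsilon$. For these $q$, use $G^+\le0$ on a finite net of $\partial D$ and Lemma 3.1(iii). For the other $q$, use $H\le0$ and Lemma 3.1(i).

*Step 2: a potential.* Put
$$K=(B+1)\sqrt J,\qquad L=\max\{2(K+1),\ \epsilon K^2/\eta,\ B(K+1)/\eta\},\qquad r=4L\rho_0,$$
$$\sigma(z)=\sqrt{r^2+|z_E|^2},\qquad\psi(z)=\langle p,z\rangle+\epsilon(\sigma(z)-r).$$
The gradient of $\psi$ is $q(z)=p+\epsilon z_E/\sigma(z)\in D$. Hence $\psi$ is 1-Lipschitz and $\psi(z+h\mathbf 1)=\psi(z)+h$. Concavity of the square root gives
$$\psi(z+\zeta)\le\psi(z)+\langle q(z),\zeta\rangle+\frac{\epsilon|\zeta|^2}{2\sigma(z)}.\tag{4.2}$$

*Step 3: the machine.* Fix an orthonormal basis of $\mathbf 1^\perp$ extending a basis of $E$. The machine works in blocks. At the start $t$ of a block it holds a label $b\in\mathbb R^J$ with $\psi(b)=5\eta t$. Initially $t=0$ and $b=0$.

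Let $\rho$ be the largest power of two which divides $t$ and does not exceed $\sigma(b)/L$. If $t+\rho>n$, keep the label and use a fixed action until time $n$. Otherwise run $M(q(b),\rho)$. Let $s$ be the terminal node reached, and $z(s)$ its vector in that block machine. Update the label as follows.

1. Set $b'=b+z(s)+\eta\rho\mathbf 1$.
2. Round the coordinates of $b'$ in $\mathbf 1^\perp$ to multiples of $\eta\rho/\sqrt J$. This gives $b''$ with $|b''-b'|\le\eta\rho$.
3. Take as the new label $b^*=b''+h\mathbf 1$, where $h$ is determined by $\psi(b^*)=5\eta(t+\rho)$.

Since $|b'-b|\le K\rho$ and $\rho\le\sigma(b)/L$, (4.1) and (4.2) give $\psi(b')\le5\eta t+3\eta\rho$. Thus $h\ge\eta\rho$, and
$$b^*\ge b+z(s)+\eta\rho\mathbf 1.\tag{4.3}$$
The projection of the label on $\mathbf 1^\perp$ moves by at most $(K+1)\rho$. Its norm therefore never exceeds $(K+1)n$, and $\sigma(b^*)\le2\sigma(b)$.

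We claim that every block satisfies
$$\sigma(b)/4L<\rho\le\sigma(b)/L.\tag{4.4}$$
In particular $\rho>\rho_0$, so the block machines exist. The claim holds at $t=0$. Assume it for one block, and let $\rho^*$ be the length of the next. Either $\rho^*>\sigma(b^*)/2L$, or $\rho^*$ is the largest power of two dividing $t+\rho$. Consider the second case. If $\rho>\sigma(b)/2L$, use $\rho^*\ge\rho$. If not, $t$ is an odd multiple of $\rho$, so $\rho^*\ge2\rho$. Either way $\rho^*>\sigma(b)/2L\ge\sigma(b^*)/4L$.

*Step 4: the value.* By (4.1) and (4.3), every block satisfies $\sum_se^{z_j(s)-(b_j^*-b_j)}\le1$. Consider all paths up to the end of their last complete block. By induction over the tree of blocks, the sum of their $j$-weights, each multiplied by $e^{-b_j}$ for its final label $b$, is at most $1$.

A terminal node $v$ with label $b$, last updated at time $t$, therefore has $z(v)\le b+B(n-t)\mathbf 1$. Since $n-t<\sigma(b)/L$,
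$$\langle p,z(v)\rangle\le\psi(b)+\frac{B(r+(K+1)n)}L\le6\eta n+4B\rho_0.$$

*Step 5: the width.* A node consists of a label and a node of the current block machine. Fix a layer and the current block length $\rho$. There are $O(\log n)$ choices of $\rho$, and $\rho\le n$ for large $n$. The starting time $t$ is then determined, because $\rho$ divides it. The label is determined by $t$ and its coordinates in $\mathbf 1^\perp$.

By (4.4), the preceding block, if any, had length at least $\rho/8$. These coordinates are therefore multiples of $\eta\rho/(8\sqrt J)$. Those in $E$ are bounded by $4L\rho$. The others, at most $k$ in number, are bounded by $(K+1)n$. So there are $O((n/\rho)^k)$ labels.

If $|q(b)-p|<(1-\gamma)\epsilon$, then $\sigma(b)$ is bounded independently of $n$, and so is $\rho$. In every case, then, the block machine has width $O(\rho^k(\log n)^c)$. The total width is $O(n^k(\log n)^{c+1})$, and hence $G^+(p)\le6\eta$. $\square$

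We shall use the theorem on sums [6, Theorem 3.2]. Call a symmetric matrix $X$ an *upper Hessian* of $f$ at $p$ if, for some vector $\xi$,
$$f(p+h)\le f(p)+\langle\xi,h\rangle+\tfrac12\langle Xh,h\rangle+o(|h|^2).$$
Lower Hessians are defined by the reverse inequality. Let $f,g$ be continuous on an open set, and let $f(p)-g(q)-\frac\tau2|p-q|^2$, with $\tau>0$, have a local maximum at $(\hat p,\hat q)$. The theorem provides matrices $X\preceq Y$ such that $X$ is a limit of upper Hessians of $f$ at points tending to $\hat p$, and $Y$ is a limit of lower Hessians of $g$ at points tending to $\hat q$.

**Proof of Theorem 4.1:** Let $g\ge H$ have index at most $k$. We prove $G^+\le g$ on each face $F$, by induction on its dimension. If $\dim F\le k$, Proposition 4.1 with $D=\{p\}$ gives $G^+\le H$.

Let $\dim F>k$, and work in the relative interior of $F$. Write $\mu(X)$ for the $(k+1)$-th largest eigenvalue of $X$. We need two facts.

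(a) *Every lower Hessian $Y$ of $g$ has $\mu(Y)\le0$.* Otherwise $g(p+h)\ge g(p)+\langle\xi,h\rangle+c|h|^2$ for small $h$ in a subspace of dimension $k+1$, with $c>0$. On a small sphere $|h|=\epsilon$, the right side agrees with an affine function whose value at $p$ is $g(p)+c\epsilon^2$. This contradicts Definition 3.1.

(b) *If $G^+(p)>H(p)$, every upper Hessian $X$ of $G^+$ at $p$ has $\mu(X)\ge0$.* Otherwise $G^+(p+h)\le G^+(p)+\langle\xi,h\rangle-c|h|^2$ for small $h$ in a subspace of dimension $\dim F-k$. For small $\epsilon$, the affine function $G^+(p)+\langle\xi,h\rangle-c\epsilon^2$ dominates $G^+$ on $|h|=\epsilon$, and dominates $H$ on $|h|\le\epsilon$. This contradicts Proposition 4.1.

Suppose that $\max_F(G^+-g)=2\kappa>0$, and put $f(p)=G^+(p)+\kappa|p|^2$. Every maximizer of $f-g$ satisfies $G^+\ge g+\kappa>H$, and is interior by the induction hypothesis. For large $\tau$, a maximizer of $f(p)-g(q)-\frac\tau2|p-q|^2$ on $F\times F$ has both components close to such a point. The theorem on sums, with (a) and (b), then gives $X\preceq Y$ with $\mu(X)\ge2\kappa$ and $\mu(Y)\le0$. This is impossible. $\square$

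## 5 Limited Memory – Lower Bound

**Theorem 5.1** *The function $G^-$ has index at most $k$.*

The idea is to project the nodes of a small machine on a $(k+1)$-dimensional plane, and to choose a point around which they are sparse at every scale, most of the time. We then walk through the machine towards that point.

**Proof:** Put $m=k+1$. By Lemma 3.1(iv), it suffices to consider a disc
$$D=\{p+\xi:\xi\in E,\ |\xi|\le\epsilon\},\qquad\dim E=m,$$
in the relative interior of $\Delta$, with $G^-\ge0$ on $\partial D$. We must show that $G^-(p)\ge0$.

*Step 1: a potential.* For $y\in E$ let
$$f_y(z)=\langle p,z\rangle-\epsilon|z_E-y|=\min_{q\in D}\{\langle q,z\rangle-\langle q-p,y\rangle\}.$$
Let $\kappa>0$ be the smallest coordinate of any point of $D$, and put $K=B\sqrt J/\kappa$. Suppose $v'$ is reachable from $v$ in at most $\rho$ steps. By (3.1), $\zeta=z(v')-z(v)$ satisfies $\zeta\ge-B\rho\mathbf 1$. Therefore
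$$f_y(z(v'))-f_y(z(v))\ge\min_{q\in D}\langle q,\zeta\rangle\ge-B\rho+\kappa\max_j(\zeta_j+B\rho).\tag{5.1}$$
The right side is always at least $-B\rho$. It is non-negative if $|\zeta|>K\rho$, since some $\zeta_j$ then exceeds $B\rho/\kappa$.

*Step 2: constants.* Fix $\eta>0$. There is $\theta\in(0,1)$ such that every machine $M'$, of any length $\rho\ge1$, satisfies
$$\text{size}\le\theta\rho^{m+1}\quad\Longrightarrow\quad V(M',q)\ge-\eta\rho\ \text{ for all }q\in\partial D.\tag{5.2}$$
For large $\rho$ this follows from $G^-\ge0$ on a finite net of $\partial D$ and Lemma 3.1(iii). Small $\rho$ are excluded by decreasing $\theta$, because the size exceeds $\rho$. Put
$$L=\max\{K,\ B/\epsilon,\ \epsilon K^2/\eta\},\qquad\theta_1=\theta(4L)^{-m-1}.$$

*Step 3: choice of $y$.* Let $M$ have length $n$ and size $S$. Represent a node $v$ in layer $t$ by the point $(t,z(v)_E)$ of $\mathbb R\times E$. Call $(t,y)\in\mathbb Z\times E$ *crowded* if, for some $r\ge1$, the closed ball of radius $r$ around it contains more than $\theta_1r^{m+1}$ nodes.

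These balls have bounded radii. By the Vitali covering lemma, there is a disjoint subfamily whose fivefold enlargements cover all crowded points. Its radii satisfy $\sum r_i^{m+1}\le S/\theta_1$. Since $r_i\ge1$, the crowded set has (counting $\times$ Lebesgue) measure at most $C_mS/\theta_1$.

Now average over $|y|\le\eta n$. We obtain $\theta_2>0$, independent of $n$ and $M$, such that if $S\le\theta_2n^{m+1}$ then some $y$ with $|y|\le\eta n$ has at most $\eta n$ crowded times. Assume this bound on $S$, and fix such a $y$.

*Step 4: the walk.* Start at the root. Suppose we are at a node $v$ in layer $t<n$. If $(t,y)$ is crowded, follow any edge. The potential falls by at most $B$.

Otherwise let $\sigma=|z(v)_E-y|$ and $\rho=\lfloor\sigma/L\rfloor$. Since $\theta_1L^{m+1}<1$, the ball of radius $L$ around $(t,y)$ contains no node. Hence $\rho\ge1$ and $L\rho\le\sigma\le2L\rho$. Use the first of the following cases that applies.

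(a) If $t+\rho>n$, go to any reachable terminal node $v'$ and stop. Then
$$\langle p,z(v')\rangle\ge f_y(z(v))+\epsilon\sigma-B\rho\ge f_y(z(v)).$$

(b) If some $v'$ reachable in at most $\rho$ steps has $|z(v')-z(v)|>K\rho$, go there. By (5.1) the potential does not fall.

(c) Otherwise all nodes reachable in at most $\rho$ steps lie within distance $\rho+\sigma+K\rho\le4L\rho$ of $(t,y)$. They form a machine of length $\rho$ and size at most $\theta\rho^{m+1}$. Apply (5.2) with $q=p-\epsilon(z(v)_E-y)/\sigma$. By (3.1), this gives a node $v'$ in layer $t+\rho$ for which $\zeta=z(v')-z(v)$ satisfies $\langle q,\zeta\rangle\ge-\eta\rho$. Go there. As in (4.2),
$$f_y(z(v'))-f_y(z(v))\ge\langle q,\zeta\rangle-\frac{\epsilon|\zeta|^2}{2\sigma}\ge-\eta\rho-\frac{\epsilon K^2\rho}{2L}\ge-2\eta\rho.$$

The potential starts at $-\epsilon|y|\ge-\epsilon\eta n$, and $\langle p,z\rangle\ge f_y(z)$. Adding up the losses gives $V(M,p)\ge-(\epsilon+B+2)\eta n$. Hence $G^-(p)\ge-(\epsilon+B+2)\eta$, and $\eta$ was arbitrary. $\square$

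**Corollary 5.1** *$G^-=G^+=H_k$. This function is Lipschitz, has index at most $k$, and equals $H$ on faces of dimension at most $k$.*

**Proof:** Theorem 5.1 and Lemma 3.1(ii) give $H_k\le G^-\le G^+$, and Theorem 4.1 gives $G^+\le H_k$. On the small faces, $G^+\le H$ was shown in the proof of Theorem 4.1. $\square$

## 6 Extremal Large Deviations

We first pass from linear to general criteria. Let $\Phi:\mathbb R^J\to\mathbb R$ be non-decreasing, with $\Phi(z+h\mathbf 1)=\Phi(z)+h$. Such a function is 1-Lipschitz in the maximum norm. Define
$$A_k^N(\Phi)=\inf_{p_1}\sup_{\xi_1}\cdots\inf_{p_N}\sup_{\xi_N}\ \Phi\Big(\frac{\xi_1+\dots+\xi_N}N\Big),\tag{6.1}$$
where $p_i\in\Delta$, and $\xi_i$ ranges over the vectors in $[-2B,2B]^J$ with $\langle p_i,\xi_i\rangle\le H_k(p_i)$. Memory enters this game only through $H_k$. The next proof uses Blackwell's aiming argument [3], as in the theory of weak approachability [14].

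**Proposition 6.1** *The limit $A_k(\Phi)=\lim_NA_k^N(\Phi)$ exists. For $(W_n)\in\mathcal W_k$ the following hold.*

(i) *The minimum of $\max_{v\text{ terminal}}\Phi(z(v)/n)$, over machines of length $n$ and width at most $W_n$, tends to $A_k(\Phi)$.*

(ii) *Let $\epsilon>0$. For all large $n$, each such machine has a chain of nodes $v_0,v_1,\dots$ from the root to a terminal node, each reachable from the previous one in at most $\epsilon n$ steps, with*
$$\Phi\Big(\frac1n\sum_iz(v_{i-1},v_i)\Big)\ge A_k(\Phi)-\epsilon.$$

**Proof:** Fix $N$ and $\eta\in(0,1)$, and use $N$ blocks of length $m=\lfloor n/N\rfloor$. The fewer than $N$ remaining steps contribute $o(1)$ below.

For the upper bound, take an $\eta$-optimal strategy of the minimizer in (6.1). Restrict each reply to a finite $\eta$-net of its allowed set, so that only finitely many $p_i$ occur. In block $i$, run a machine of width at most $m^k(\log m)^c$ with $V(M,p_i)\le m(H_k(p_i)+\eta)$. It exists by Corollary 5.1.

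At its terminal node $s$, the vector $z(s)/m-\eta\mathbf 1$ is an allowed reply. So some net point satisfies $z(s)/m\le\xi_i+2\eta\mathbf 1$. Retain only the list $\xi_1,\dots,\xi_i$. The width is at most $W_n$ for large $n$, and merging nodes adds only $O(\log n)$ to each coordinate of $z$. Every terminal node therefore has $\Phi(z(v)/n)\le A_k^N(\Phi)+3\eta+o(1)$.

For the lower bound, take any machine of width at most $W_n$. Its sub-machines of length $m$ have size $o(m^{k+2})$. By Corollary 5.1 and Lemma 3.1(iii), for large $n$ they all satisfy $V(\cdot,p)\ge m(H_k(p)-\eta)$ for every $p$.

We construct a chain together with a play of (6.1). Write
$$\zeta_i=z(v_{i-1},v_i)/m+\eta\mathbf 1,\qquad T_i=\sum_{l\le i}(\xi_l-\zeta_l).$$
Take $p_i$ proportional to the positive part $T_{i-1}^+$, or arbitrary if that vanishes. Let $\xi_i$ be the reply of an $\eta$-optimal strategy of the maximizer. Choose $v_i$, $m$ steps after $v_{i-1}$, with $\langle p_i,\zeta_i\rangle\ge H_k(p_i)\ge\langle p_i,\xi_i\rangle$. Then
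$$|T_i^+|^2\le|T_{i-1}^++\xi_i-\zeta_i|^2\le|T_{i-1}^+|^2+16JB^2.$$
Consequently
$$\Phi\Big(\frac1n\sum_iz(v_{i-1},v_i)\Big)\ge A_k^N(\Phi)-4B\sqrt{J/N}-2\eta-o(1).$$
By (3.1), the same bound holds for $\Phi(z(v)/n)$ at the end of the chain. All limit points in (i) thus lie between $A_k^N(\Phi)-4B\sqrt{J/N}$ and $A_k^N(\Phi)$, for every $N$. All the claims follow. $\square$

We can now prove the main result.

**Theorem 6.1** *Assume A. Let $\Gamma\subset\mathbb R^d$ be a non-empty Borel set, and let $k\ge0$.*

(i) *For all $(W_n),(W_n')\in\mathcal W_k$ and $\delta>0$,*
$$\limsup_n\frac1n\log\beta_n(\Gamma,W_n)\le\liminf_n\frac1n\log\beta_n(\Gamma^\delta,W_n').\tag{6.2}$$
*If $k\ge d$, this also holds with $W_n'=\infty$. Consequently the rate*
$$R_k(\Gamma)=-\lim_{\delta\downarrow0}\limsup_n\frac1n\log\beta_n(\Gamma^\delta,W_n)$$
*is the same for all $(W_n)\in\mathcal W_k$, and is unchanged if $\limsup$ is replaced by $\liminf$. For $k\ge d$ it is the rate of unrestricted policies.*

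(ii) *If the sources have finite supports, then*
$$R_k(\Gamma)=-\inf A_k(\Phi_\Gamma).$$
*The infimum is over finite sets $\{\lambda_1,\dots,\lambda_J\}\subset\mathbb R^d$ containing $0$, with $\mathcal Y_u$ the support of $P_u$ and*
$$w_j(u,y)=P_u(y)e^{\langle\lambda_j,y\rangle},\qquad\Phi_\Gamma(z)=\sup_{x\in\Gamma}\min_j\{z_j-\langle\lambda_j,x\rangle\}.$$

**Proof:** Suppose first that the supports are finite, so that $W$-state policies are machines of width at most $W$. Let $a$ be the infimum in (ii).

*Upper bound.* Let $v$ be a terminal node, and put $\varphi=\Phi_\Gamma(z(v)/n)$. If $\overline X_n\in\Gamma$, then $n\langle\lambda_j,\overline X_n\rangle\ge z_j(v)-n\varphi$ for some $j$. By Markov's inequality, the probability of ending at $v$ with $\overline X_n\in\Gamma$ is at most $Je^{n\varphi}$. Summing over $v$ and using Proposition 6.1(i), the left side of (6.2) is at most $a$.

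*Lower bound.* We may assume $a>-\infty$. Let $b\ge1$ bound the norms of the samples. Choose $T>0$ with $a+\delta T/2>1$, and fix $\eta\in(0,1/3)$. Take a cubic grid with a vertex at $0$ and cell diameter $\eta/b$. Let the $\lambda_j$ be the vertices of the cells which meet $\{|\lambda|\le T\}$. Choose $\epsilon\in(0,\eta)$ with $b\sqrt{2\epsilon}<\min(\delta/2,\eta/T)$.

Given a $W_n'$-state policy, take the chain of Proposition 6.1(ii). Let $\nu_i$ be the sub-probability law of the sum of the samples in its $i$-th stage, starting from $v_{i-1}$, on the event that $v_i$ is reached. The law of $n\overline X_n$ dominates the convolution of the $\nu_i$. Put
$$\Lambda(\lambda)=\frac1n\sum_i\log\int e^{\langle\lambda,s\rangle}\nu_i(ds).$$
This function is smooth and $b$-Lipschitz, and $\Lambda(0)\le0$.

By the choice of the chain, some $x\in\Gamma$ satisfies $\Lambda(\lambda_j)-\langle\lambda_j,x\rangle\ge a-2\eta$ for all $j$. Each point of a cell is a convex combination of its vertices, so
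$$\Lambda(\lambda)-\langle\lambda,x\rangle\ge a-3\eta\qquad\text{for }|\lambda|\le T.$$
The function $\Lambda(\lambda)-\langle\lambda,x\rangle+\delta|\lambda|/2$ is thus positive on $|\lambda|=T$ and non-positive at $0$. It has an interior minimizer $\lambda$. There $x'=\nabla\Lambda(\lambda)$ satisfies $|x'-x|\le\delta/2$ and $\langle\lambda,x'\rangle\le\langle\lambda,x\rangle$.

Tilt every $\nu_i$ by $\lambda$ and normalize. Under the product of the tilted laws, $\overline X_n$ has mean $x'$ and $E|\overline X_n-x'|^2\le\epsilon b^2$. So it lies within $b\sqrt{2\epsilon}$ of $x'$ with probability at least $1/2$. Undoing the tilt gives
$$P\{\overline X_n\in\Gamma^\delta\}\ge\tfrac12e^{n(\Lambda(\lambda)-\langle\lambda,x'\rangle-\eta)}\ge\tfrac12e^{n(a-4\eta)}.$$
Hence the right side of (6.2) is at least $a$.

This proves (6.2) for finite supports, and also $-R_k(\Gamma)\ge a$. The reverse inequality follows from the upper bound applied to $\Gamma^\delta$, because $\Phi_{\Gamma^\delta}\le\Phi_\Gamma+\delta\max_j|\lambda_j|$. So (ii) holds.

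*General sources.* Fix $\delta,r>0$. By Assumption A and dominated convergence, there is a map $Q$ into a finite subset of a cubic lattice with
$$E_u\exp\{(r+1)|X-Q(X)|/\delta\}\le e\qquad\text{for every }u.$$
Under any policy, the means of the $X_t$ and of the $Q(X_t)$ then differ by $\delta$ or more with probability at most $e^{-rn}$.

Let $\hat\beta_n$ refer to the quantized sources. A policy for these can be run on $Q(X_t)$. Conversely, a policy for the original sources can be run on quantized samples, by drawing $X_t$ from its conditional law given $Q(X_t)$ and $u_t$. Neither simulation needs extra states. For all Borel $\Gamma'$ and all $W\le\infty$, therefore,
$$\beta_n(\Gamma',W)\le\hat\beta_n(\Gamma'^\delta,W)+e^{-rn},\qquad\hat\beta_n(\Gamma',W)\le\beta_n(\Gamma'^\delta,W)+e^{-rn}.$$
Combine these with the finite case and let $r\to\infty$. This gives (6.2) with $3\delta$ in place of $\delta$.

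Finally, dynamic programming gives an optimal policy for the quantized sources which depends only on the time and the running sum. It has $O(n^d)$ states. For $k\ge d$ and large $n$ we thus have $\hat\beta_n(\cdot,W_n)=\hat\beta_n(\cdot,\infty)$, so $W_n'=\infty$ is allowed. The assertions about $R_k$ follow by applying (6.2) to $\Gamma^\delta$. $\square$

**Remarks:**

1. For convex $\Gamma$ all the $R_k(\Gamma)$ coincide, by [12, Theorem 5.1].
2. With the weights in (ii), $H(p)=\min_u\Lambda_u(\sum_jp_j\lambda_j)$, where $\Lambda_u$ is the logarithmic moment generating function of $P_u$.

The next example shows that every positive integer is a jump, and that the condition $k\ge d$ is sharp. Let $P_0$ be the point mass at $0$. Let $P_1$ be the equal mixture of the point mass at $e_1$ and the uniform law on $\{\pm e_1,\dots,\pm e_d\}$. The controller must stop in a thin shell:
$$\Gamma_\delta=\{x:\ \big||x|-\tfrac14\big|>\delta\}.$$
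The labelling of nodes by extreme counts in the proof is an idea from [1] and [16].

**Proposition 6.2** *In this model $R_d(\Gamma_\delta)\ge1/32$ for all $\delta>0$, whereas $R_{d-1}(\Gamma_\delta)\to0$ as $\delta\to0$.*

**Proof:** Use source $1$ until the sum has norm at least $n/4$, and source $0$ afterwards. The mean of $P_1$ is $e_1/2$. By Hoeffding's inequality, the probability that this norm is never reached is at most $e^{-n/32}$. This gives the first claim.

For the second, fix $\eta\in(0,1/(70d))$ and put $\ell=\lfloor\eta n\rfloor$. We show that for small $\delta$ and large $n$, a policy which fails with probability at most $\frac14(4d)^{-2\ell}$ has at least $c\,n^{d+1}$ nodes, where $c>0$. It follows that $R_{d-1}(\Gamma_\delta)\le2\eta\log(4d)$.

Regard the successive samples of source $1$ as letters on a tape. Given any prefix of length at most $2\ell$, the policy succeeds with probability at least $3/4$. Success requires more than $2\ell$ letters, so every such prefix $w$ is read completely. Let $v(w)$ be the node reached just after reading it, and $S(w)$ the sum of its letters.

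*Step 1: a node nearly determines the sum.* Suppose $v(w)=v(w')$, where both words have length at most $\ell$. Put $D=S(w)-S(w')$ and $Z=(S(w)+S(w'))/2$. Append to both words $\ell$ copies of $e_i$, followed by a common random tape.

With positive probability both runs succeed, and the first $n$ partial sums of the random tape stay within $\delta n$ of their means. The two runs read the same continuation. Its sum is within $\delta n$ of $\ell e_i+t_ie_1$ for some $t_i\ge0$. Success forces $|t_i-n/4|\le3\ell$ when $\delta$ is small. Subtracting the squared norms of the two final sums gives
$$|\langle D,\ Z+\ell e_i+t_ie_1\rangle|\le\delta n^2,\qquad i=1,\dots,d.$$
The case $i=1$ gives $|D_1|\le5\eta|D|+5\delta n$. Comparing it with the others gives $|D_i|\le7|D_1|+2\delta n^2/\ell$. Since $35d\eta\le1/2$, for small $\delta$ we obtain
$$|D|\le70d\delta n+4d\delta n^2/\ell\le\ell/(40d).\tag{6.3}$$

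*Step 2: counting nodes.* Let $\gamma=1/(16d)$, write $|w|$ for the length of $w$, and define
$$a_i(v)=\max\{S_i(w)-\gamma|w|:\ |w|\le\ell,\ v(w)=v\}.$$
If $|w|\le\ell/2$, then by (6.3) a maximizing word for $v(w)$ has length at most $0.9\ell$. It can therefore be extended by any letter $y$. Hence
$$a(v(wy))=a(v(w))+y+h,\qquad h\ge-\gamma\mathbf 1.$$
Along a word of length $K=\lfloor\ell/2\rfloor$, each coordinate of the errors $h$ sums to at most $\ell/(40d)$, again by (6.3). The sum of their $\ell^1$ norms is thus at most $\ell/40+2d\gamma K\le\ell/8$.

Fix $x\in\mathbb Z^d$ with $\|x\|_1\le\ell/8$, and build a word of length $K$ as follows. If some coordinate of $a(v)-x$ has modulus at least $1$, choose the letter which reduces that modulus by $1$. Otherwise choose any letter. If the second case occurs $N$ times, tracking $\|a(v)-x\|_1$ gives
$$0\le\ell/8-(K-N)+N+\ell/8.$$
So $N\ge\ell/10$ for large $n$. Every such $x$ therefore has at least $\ell/10$ distinct nodes with $\|a(v)-x\|_\infty<1$. A node serves at most $2^d$ values of $x$. The number of nodes is thus at least a constant times $\ell^{d+1}$. $\square$

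## 7 Controlled Hypothesis Testing

Consider $J$ hypotheses with positive prior probabilities. Under hypothesis $j$, experiment $u$ has outcome $y\in\mathcal Y_u$ with probability $f_j(y|u)$.

**Assumption B.** The alphabets $\mathcal Y_u$ are finite, and all $f_j(y|u)$ are positive.

A $W$-state test chooses its $n$ experiments by a $W$-state policy. From its final state it outputs a list of $l$ hypotheses, where $1\le l<J$. It errs if the true hypothesis is not on the list. The case $l=1$ is the multiple-hypothesis problem of [12, Section 6.3], now with a memory constraint. Let $P_e(n,W)$ be the smallest error probability.

Take $w_j=f_j$ in Section 3, and let $\Phi_l(z)$ be the $(l+1)$-th largest coordinate of $z$.

**Theorem 7.1** *Assume B, and let $(W_n)\in\mathcal W_k$. Then*
$$\lim_n\frac1n\log P_e(n,W_n)=A_k(\Phi_l).$$
*For $k\ge J-1$ this is also the limit for unrestricted tests. For $l=J-1$ it equals*
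$$\min_u\ \min_{p\in\Delta:\ |\operatorname{supp}p|\le k+1}\ \log\sum_y\prod_jf_j(y|u)^{p_j}.\tag{7.1}$$

**Proof:** The prior affects only constant factors, so take it uniform. The probability of ending at $v$ under hypothesis $j$ is $e^{z_j(v)}$, and the best list consists of the $l$ largest of these. The error probability of a machine thus lies between $J^{-1}$ and $W_n$ times $\max_ve^{\Phi_l(z(v))}$. Since $\Phi_l$ is positively homogeneous, Proposition 6.1(i) gives the limit.

An optimal unrestricted test needs only the counts of the pairs $(u,y)$. It therefore has polynomial width, and is covered by some class $\mathcal W_{k'}$ with $k'\ge J-1$. As $H_k=H$ for all $k\ge J-1$, the second claim follows.

For $l=J-1$ we have $\Phi_l(z)=\min_jz_j$. In (6.1) the minimizer can always play a minimum point of $H_k$, and the maximizer can always reply $(\min H_k)\mathbf 1$. Hence $A_k(\Phi_l)=\min H_k$. For $\tau>0$, a minimum point of $H_k(p)-\tau|p|^2$ cannot be interior to a face of dimension greater than $k$, by fact (a) in the proof of Theorem 4.1. Letting $\tau\to0$ and using Corollary 5.1 gives (7.1). $\square$

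Without the restriction on the support, (7.1) is the known exponent for excluding one of several classical channels [8]. With between $n^k$ and $n^{k+1}$ states, in the sense of $\mathcal W_k$, the best such test confines its attention to $k+1$ hypotheses.

**Example 7.1.** Take one experiment with outcomes $1,\dots,J$. Let $f_j(y)$ be proportional to $\theta\in(0,1)$ for $y=j$, and to $1$ otherwise. For $l=J-1$ and $0\le k\le J-1$, formula (7.1) gives the decay rate
$$\log\frac{J-1+\theta}{J-(k+1)\big(1-\theta^{1/(k+1)}\big)}.$$
This increases strictly with $k$. A single problem therefore has jumps at all of $\alpha=1,\dots,J-1$.

## 8 Concluding Remarks

The results do not determine the rate at the thresholds themselves. With $W_n\sim c\,n^k$, $k\ge1$, it lies between $R_{k-1}$ and $R_k$, and its dependence on $c$ is open. We also do not know whether the logarithmic factors introduced by Proposition 4.1 are necessary. Finally, the rates are in general given by games rather than by closed expressions. It would be useful to find further cases, like (7.1), in which the envelope $H_k$ and the game can be evaluated explicitly.
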